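# Optimal hardness exponent for the d-Dimensional Vector Strip Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the vector strip packing problem, also known as resource constrained scheduling, each item has a height and a demand vector in \([0,1]^d\). Every item must be given an interval of length equal to its height, so that at each point the demands sum to at most 1 in every coordinate. The goal is to minimize the total height. When all heights are equal this is vector bin packing, whose best possible asymptotic ratio for fixed \(d\) is \(\Theta(\log d)\) unless P=NP.

We show that unequal heights make the problem exponentially harder to approximate. For every sufficiently large fixed \(d\), with numbers encoded in binary, it is NP-hard to achieve an asymptotic ratio of \(d^{1/2-o(1)}\). The exponent is best possible, as a randomized \(O(\sqrt d)\)-approximation for fixed \(d\) shows. We also prove that the configuration LP has integrality gap \(\Theta(d)\). Thus the logarithmic guarantee of the Round-and-Approx method does not extend from bin packing to strip packing of vectors unless P=NP.

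## 1 Introduction

In the \(d\)-dimensional vector strip packing problem, item \(i\) has a rational height \(p_i>0\) and a rational demand vector \(r_i\in[0,1]^d\). A set of items is *feasible* if its demands sum to at most 1 in every coordinate. A packing gives each item an interval \([s_i,s_i+p_i)\subseteq[0,\infty)\), so that the items whose intervals contain any given position form a feasible set. We wish to minimize the height \(\max_i(s_i+p_i)\). If height is read as time, this is non-preemptive scheduling with \(d\) renewable resources. Throughout, \(d\) is fixed and numbers are encoded in binary.

As is usual for packing problems, we consider the asymptotic approximation ratio. For an algorithm \(A\) it is
\[
\lim_{t\to\infty}\ \sup\{A(I)/\mathrm{Opt}(I):\ \mathrm{Opt}(I)\ge t\},
\]
where \(I\) ranges over instances with all heights at most 1. A lower bound on this ratio also applies to the absolute ratio.

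A strip packing problem becomes a bin packing problem when all heights are equal, and guarantees for bin packing have often survived the addition of heights. The approximation scheme of Fernandez de la Vega and Lueker [9] for 1D bin packing was extended to 2D strip packing by Kenyon and Rémila [15]. Caprara's ratio of about 1.69 for 2D bin packing [6] was extended to 3D strip packing by Bansal and Sviridenko [5].

The Round-and-Approx method of Bansal, Caprara and Sviridenko [2] has been an exception. It uses randomized rounding of the configuration LP to improve a suitable \(\alpha\)-approximation for bin packing to a ratio close to \(1+\ln\alpha\). Bansal and Sviridenko end their paper by observing that strip packing has a configuration LP as well, but that the method does not appear to carry over. The published ratios still differ: about 1.406 for 2D bin packing [4], and \(3/2+\epsilon\) for 3D strip packing [14].

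The difference is much larger for vectors, the other application in [2]. For vector bin packing, Chekuri and Khanna [7] obtained the ratio \(O(\log d)\). Round-and-Approx gives \(1+\ln d+\epsilon\), which was refined in [3], and Sandeep [16] proved that \(\Omega(\log d)\) is necessary unless P=NP. For vector strip packing, Garey and Graham [10] showed in 1975 that list scheduling has ratio \(d+1\). Azar, Das and Sun [1] recently studied the case of small demands. For fixed \(d\), the best published lower bound that we know of is the \(\Omega(\log d)\) inherited from bin packing.

In this paper we show that the obstacle noticed in [5] is a real one. Our main result (Theorem 10) is that, for every sufficiently large fixed \(d\), no polynomial time algorithm for vector strip packing has asymptotic ratio below
\[
\sqrt d\cdot\exp\big(-O(\sqrt{\log d\,\log\log d})\big)=d^{1/2-o(1)}
\]
unless P=NP. To show that the exponent cannot be raised, we include a randomized \(O(\sqrt d)\)-approximation (Theorem 14). So the greedy ratio can be reduced to its logarithm for bins, but only to about its square root for strips.

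The reduction accumulates small losses over many levels, an idea due to Halperin and Krauthgamer [12] in the setting of group Steiner trees. Three additional ingredients give the exact exponent:

- a nesting of gadgets in which \(K\) levels need only \(K^{1+o(1)}\) dimensions;
- a system of tags that lets items encode choices even though every item must be packed;
- a quadratic inequality that bounds how much the levels can overlap in an arbitrary packing.

Section 2 contains the preliminaries. Section 3 shows that the configuration LP has gap \(\Theta(d)\), which illustrates the role of heights in a simple setting. We prove the lower bound in Section 4 and give the algorithm in Section 5.

## 2 Notation and Preliminaries

We write \([N]=\{1,\dots,N\}\), and \(|T|\) for the measure of a set \(T\) of positions. An item is *present* at position \(z\) if its interval contains \(z\). We use three building blocks.

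**Configuration LP:** There is a variable \(x_F\ge0\) for each feasible set \(F\). We minimize \(\sum_F x_F\) subject to \(\sum_{F\ni i}x_F\ge p_i\) for every item \(i\). The value \(\mathrm{LP}(I)\) is the optimum height when items may be sliced. For vector bin packing the asymptotic gap of this LP is \(O(\log d)\) [2].

**Linear equations:** Our reduction starts from the following theorem of Håstad.

**Lemma 1 ([13], Theorem 5.9 and its proof)** Fix \(k\ge2\) and \(0<\delta<1/2\), and let \(G=\mathbb F_2^k\). Let \(E\) be a list of equations \(x_1+x_2+x_3=g\) over \(G\), each on three distinct variables. It is NP-hard to distinguish the *yes case*, where some assignment satisfies at least a \(1-\delta\) fraction of \(E\), from the *no case*, where none satisfies more than a \(2/2^k\) fraction.

**Levels and fields:** In our instances the items are divided into levels \(1,\dots,K\). Each level owns \(f\) *fields*, with values in \([N]\).

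- In each field of its own level, an item has a value or is blank. The first field is never blank.
- In each field of each earlier level, an item specifies a nonempty interval of \([N]\). Unless we say otherwise, this interval is all of \([N]\).

Two items of different levels are *compatible* if every value of the earlier one lies in the corresponding interval of the later one.

The next lemma turns such a description into vectors. Embedding a set system in few dimensions is also the approach of [16], and demands close to 1 are combined with tiny ones in the examples of [3].

**Lemma 2** In time polynomial in \(N\), \(K\), \(f\) and the number of items, one can compute demand vectors of dimension \(2Kf\) such that a set is feasible if and only if its items have distinct levels and are pairwise compatible.

**Proof:** Let \(w(y)=(4K)^{-y}\). Each field of level \(b\) gets two coordinates. An item of level \(b\) with value \(y\) has demands \(1-Kw(y)\) and \(1-Kw(N+1-y)\) in them. A later item with interval \([y_1,y_2]\) has demands \(w(y_2)\) and \(w(N+1-y_1)\). All other demands in these coordinates are 0.

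Two items of the same level both demand at least \(3/4\) in their first field, so they conflict. If \(y>y_2\), then \(w(y_2)>Kw(y)\) and the first coordinate overflows. If \(y<y_1\), the second one does.

Conversely, take pairwise compatible items of distinct levels and consider one field. If the set contains an item with value \(y\) there, then each later item demands at most \(w(y)\) and \(w(N+1-y)\), so both coordinates fit. Otherwise both loads are at most \(1/4\). ∎

## 3 The Gap of the Configuration LP

A standard argument gives \(\mathrm{Opt}(I)\le(3d+1)\mathrm{LP}(I)\). The items with a demand above \(1/2\) have total height at most \(d\cdot\mathrm{LP}(I)\) and can be stacked. Pack the others by list scheduling. Until the last of them starts, some coordinate is more than half full, so it starts by position \(2d\cdot\mathrm{LP}(I)\).

This bound has the right order. The reason is that an unsliced item can meet only two members of a family of disjoint taller items, while a sliced item can meet many.

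**Theorem 3** For every \(d\ge2\) and \(\epsilon>0\) there is an instance with \(\mathrm{LP}(I)=1\), all heights at most \(\epsilon\), and \(\mathrm{Opt}(I)\ge\frac12\lfloor d/2\rfloor-\epsilon\).

**Proof:** Let \(K=\lfloor d/2\rfloor\) and let \(L\) be a large integer. Set \(N_K=1\) and \(N_a=LN_{a+1}^K\) for \(0\le a<K\). Introduce a digit \(y_{a,c}\in[N_a]\) for all \(0\le a<c\le K\).

An item of level \(b\in[K]\) is an assignment to the *past* digits \(y_{a,c}\) with \(c\le b\) and to the digits \(y_{b,b+1},\dots,y_{b,K}\). If the past digits have \(P_b\) assignments, there are \(n_b=P_bN_b^{K-b}\) such items. Each gets height \(1/n_b\le1/L\). Heights do not increase with the level, because \(n_{b+1}\ge P_bN_0\ge n_b\).

Two items are compatible if they agree on their common digits. For levels \(b<c\), these are the past digits of \(b\) followed by \(y_{b,b+1},\dots,y_{b,c}\). They form a prefix of the earlier item, so they define an interval in lexicographic order. Lemma 2 therefore applies with \(f=1\).

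A uniformly random assignment to all digits gives a feasible set that contains each item with probability equal to its height. Each level alone needs height 1, so \(\mathrm{LP}(I)=1\).

Now take a packing of height \(H\), and levels \(a<b<c\). An item of level \(b\) meets at most two items of level \(a\). Each such pair fixes the past digits of \(b\) and the digit \(y_{a,b+1}\), all of which are past digits of \(c\). The items of level \(c\) compatible with the pair thus have total height at most \(1/(P_bN_a)\). So the three levels are present together on a set of measure at most \(2n_b/(P_bN_a)\le2/L\).

Let \(\omega(z)\) be the number of items present at \(z\). Integrating \(\omega\le2+\binom{\omega}{3}\) gives \(K\le2H+2K^3/L\). Take \(L\) large enough. ∎

## 4 The Lower Bound for Vector Strip Packing

We start with an overview. The instance has \(K\) levels, each of total height 1. In the yes case almost all items fit together in height 1. In the no case two typical levels can be present together only on a set of measure about \(1/\sqrt K\), which forces a height of about \(\sqrt K\).

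From the equations we first build a family of hash functions. In the yes case their domain splits into classes that hash almost without collisions, and in the no case every large set has collisions. A *test* is a copy of this gadget attached to an interval of levels. Items in the interval carry an input, and later items carry its hash value. A level needs several fields for each test whose interval contains it, so we arrange that there are few such tests.

Fix an integer \(R\ge2\) and an even integer \(h\ge2\). Set
\[
K=R^h,\qquad k=\lceil\log_2(162(R+1))\rceil,\qquad s=\frac{54}{2^k}\le\frac1{3(R+1)},\qquad \delta=\frac1{4K^2}.
\]
Let \(E\) be an instance from Lemma 1 with these \(k\) and \(\delta\).

**The hash functions:** Let \(V\) be the set of *pairs* \((e,\xi)\), where \(e\in E\) and \(\xi\in G^3\) satisfies \(e\). Let \(C\) be the group of triples in \(G^3\) with sum zero, and let \(q=|C|\). Then \(|V|=q|E|\).

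For \(i\in[3]\), fix a permutation \(\sigma_i\) of \(E\) whose cycles are the classes of equations with the same \(i\)-th variable. Let \(\Lambda=[3]\times[k]\times[|E|]\). For \(\lambda=(i,j,t)\in\Lambda\) define \(\pi_\lambda:V\to E\) by
\[
\pi_\lambda(e,\xi)=\begin{cases}e&\text{if bit } j \text{ of } \xi_i \text{ is } 0,\\ \sigma_i^t(e)&\text{otherwise.}\end{cases}
\]
Each \(\pi_\lambda\) is onto, since every equation has a solution with \(\xi_i=0\). The elements of \(U=\Lambda\times E\) are called *outcomes*. For \(A\subseteq V\) let
\[
\mathrm{loss}(A)=\mathbb E_\lambda\big[\,|A|-|\pi_\lambda(A)|\,\big]/|E|,
\]
where \(\lambda\) is uniform in \(\Lambda\). This quantity is nonnegative and monotone in \(A\).

**Lemma 4** (a) In the yes case, \(V\) has a partition into classes \(V_\gamma\), \(\gamma\in C\), each containing exactly one pair of every equation, such that \(|\pi_\lambda(V_\gamma)|\ge(1-2\delta)|E|\) for all \(\lambda\) and \(\gamma\).

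(b) In the no case, \(\mathrm{loss}(A)\ge\kappa|A|/|E|-84k\kappa^2\) for all \(A\subseteq V\) and \(\kappa\in[s,1/3]\).

**Proof:** (a) Fix an assignment satisfying at least a \(1-\delta\) fraction of \(E\). Let \(\xi(e)\) be its restriction to \(e\) if \(e\) is satisfied, and any solution of \(e\) otherwise. Put \(V_\gamma=\{(e,\xi(e)+\gamma):e\in E\}\).

Let \(\lambda=(i,j,t)\), and suppose that \(e\) and \(\sigma_i^{-t}(e)\) are both satisfied. Their pairs in \(V_\gamma\) have the same \(i\)-th value. If bit \(j\) of this value is 0, the first pair is mapped to \(e\). Otherwise the second one is.

(b) Suppose that we use three assignments, one for each position in an equation. They satisfy at most an \(s\) fraction of \(E\). Indeed, giving each variable one of its three values at random keeps each satisfied equation satisfied with probability at least \(1/27\).

Let \(\alpha=|A|/|E|\), and let \(\mu\) be the fraction of equations that occur in \(A\). We always have \(|\pi_\lambda(A)|\le2\mu|E|\). So if \(\mu\le\alpha/3\), then \(\mathrm{loss}(A)\ge\alpha/3\) and we are done.

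Otherwise choose \(A'\subseteq A\) with one pair for each equation that occurs. For a cycle \(Z\) of \(\sigma_i\), consider the members of \(A'\) with equation in \(Z\). Let \(b_Z\) count those whose \(i\)-th value differs from a fixed most frequent one. The most frequent values define three assignments as above. Hence, summing over the cycles of all three permutations,
\[
\sum_Zb_Z\ge(\mu-s)_+|E|,\qquad\sum_Z|Z|=3|E|.
\]

Within \(Z\) there are at least \(b_Z^2/2\) ways to choose two members with different \(i\)-th values. Any such two collide when \(\lambda\) has this \(i\), a bit \(j\) where they differ, and the right residue of \(t\) modulo \(|Z|\). This has probability at least \(1/(6k|Z|)\).

No equation has more than two preimages in \(A'\), so \(|A'|-|\pi_\lambda(A')|\) equals the number of collisions. By Cauchy–Schwarz,
\[
\mathrm{loss}(A)\ge\frac1{|E|}\sum_Z\frac{b_Z^2}{12k|Z|}\ge\frac{(\mu-s)_+^2}{36k}\ge\frac{(\alpha-3s)_+^2}{324k}\ge\kappa(\alpha-3s)-81k\kappa^2 .
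\]
Since \(s\le\kappa\), the claim follows. ∎

We need a weighted form of part (b). Set \(\beta=1/(3+57k\ln(R+1))\) and \(\rho=\beta/3\), so that \(1/\rho=O(\log^2R)\).

**Lemma 5** In the no case, let \(\nu:V\times\Lambda\to\mathbb R_{\ge0}\) have total mass \(m\). Put \(w(v)=\sum_\lambda\nu(v,\lambda)\) and \(\hat\nu(\lambda,e)=\sum_{v:\pi_\lambda(v)=e}\nu(v,\lambda)\). Then
\[
|U|\sum_{u\in U}\hat\nu(u)^2\ \ge\ \Big(1-\frac1{3R}\Big)|E|\sum_{v\in V}w(v)^2+\rho m^2 .
\]

**Proof:** By homogeneity assume \(m=1\). Let \(D=|E|\sum_vw(v)^2\). For \(y\ge0\), let \(A_y=\{v:|E|w(v)>y\}\) and \(\alpha(y)=|A_y|/|E|\). Then \(\int_0^\infty\alpha(y)\,dy=1\) and \(\int_0^\infty2y\alpha(y)\,dy=D\).

Define \(g(\lambda,e)=\beta+\max\{|E|w(v):\pi_\lambda(v)=e\}\). We have \(\sum_ug(u)\hat\nu(u)\ge\beta+D\). The fraction of outcomes with \(g>\beta+y\) is \(\alpha(y)-\mathrm{loss}(A_y)\), so
\[
\frac1{|U|}\sum_ug(u)^2=\beta^2+2\beta+D-\int_0^\infty2(y+\beta)\,\mathrm{loss}(A_y)\,dy .
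\]
Summing the inequality \(|U|\hat\nu(u)^2\ge2g(u)\hat\nu(u)-g(u)^2/|U|\) over \(u\) gives
\[
|U|\sum_u\hat\nu(u)^2\ge D-\beta^2+\int_0^\infty2(y+\beta)\,\mathrm{loss}(A_y)\,dy. \tag{1}
\]

For \(y\le\beta R\), apply Lemma 4(b) with \(\kappa=\beta/(3(y+\beta))\), which lies in \([s,1/3]\). Since \(\int_{\beta R}^\infty\alpha(y)\,dy\le D/(2\beta R)\), the integral in (1) is at least
\[
\frac{2\beta}3\Big(1-\frac D{2\beta R}\Big)-19k\beta^2\ln(R+1).
\]
Finally, \(\beta^2(1+19k\ln(R+1))=\beta/3\), which gives the claim. ∎

**Levels, stages and tests:** The \(K\) levels are the leaves of a complete \(R\)-ary tree of depth \(h\), numbered from left to right. The leaves below a node of depth \(h/2\) form a *stage*. There are \(\sqrt K\) stages, each with \(\sqrt K\) levels.

Every node \(a\) other than the root has a test. Its *span* runs from the first leaf below \(a\) to the last leaf below the parent of \(a\). At level \(b\), a test is

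- *open* if its span contains \(b\);
- *closed* if its span ends before \(b\);
- *announced* if its span starts in the stage of \(b\) or earlier.

Open and closed tests are announced. There are at most \(2K\) tests. The tests open at \(b\) belong to the non-root nodes on the path to \(b\) and to their left siblings, so there are at most \(hR\) of them.

If a span starts after the first level of a stage, then its node has depth more than \(h/2\), and the span ends in the same stage. Hence:

(∗) A test that is announced but not open at \(b\) is closed at all levels of later stages.

**The items:** Let \(M\) be a positive integer. A *tag* is a vector in \(C^K\), with one entry for each level. An item of level \(b\) consists of

- a serial number in \([M]\);
- a tag for each announced test, with entry \(b\) omitted if the test is open;
- a pair \(v\in V\) for each open test;
- an outcome \(u\in U\) for each closed test.

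Every such combination is an item. Since \(q^{K-1}|V|=q^K|E|\), the number of items of level \(b\) is
\[
n_b=M\,(q^K)^{\#\text{announced}}\,|E|^{\#\text{open}}\,|U|^{\#\text{closed}}. \tag{2}
\]
Each has height \(1/n_b\). Observe that \(n_b\) divides \(n_{b+1}\), so heights do not increase with the level.

Items of levels \(b<c\) are compatible when the following hold.

1. They have the same serial number, and the same outcome for each test closed at \(b\).
2. For each test open at \(b\), they agree on the tag entries that both have. If the test is open at \(c\), they have the same pair. If it is closed at \(c\), then the pair \(v\) of the first item and the outcome \((\lambda,e)\) of the second satisfy \(\pi_\lambda(v)=e\).
3. If \(c\) is in a later stage than \(b\), they have the same tag for each test that is announced but not open at \(b\).

**Lemma 6** This relation can be described with \(f=O(h^2R\log R)\) fields per level. For fixed \(R,h,M\), the instance given by Lemma 2 can be constructed in time polynomial in \(|E|\).

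**Proof:** The first field holds the data compared in condition 1, and every later item specifies the single value that it requires. A second field handles condition 3, and is restricted only by items of later stages. Each test open at \(b\) gets the following further fields.

*Later levels \(c\) where the test is open.* One field holds the pair. For the tag, consider the \(2\lceil\log_2K\rceil\) sets \(X\) of levels obtained by giving the levels distinct binary codes and fixing one digit. For each \(X\), one field holds the tag entries indexed by \(X\setminus\{b\}\). An item of level \(c\) requires equality in this field if \(c\notin X\). The sets that avoid \(c\) cover all other indices, so exactly the common entries are compared.

*Later levels where the test is closed.* One field holds all \(K-1\) tag entries. There is also a field for each \((i,j,\tau)\in[3]\times[k]\times\{0,1\}\). An item with pair \((e,\xi)\) has value \(e\) there if bit \(j\) of \(\xi_i\) is \(\tau\), and is blank otherwise. A later item with outcome \(((i,j,t),e')\) requires \(e'\) in field \((i,j,0)\) and \(\sigma_i^{-t}(e')\) in field \((i,j,1)\). This expresses \(\pi_{(i,j,t)}(e,\xi)=e'\).

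Thus \(f\le2+hR(2\lceil\log_2K\rceil+6k+2)\). The numbers of items and of field values are polynomial in \(|E|\). ∎

**Analysis:** Let \(I\) be the resulting instance. We first treat the yes case. Here the sum of the entries of a tag selects a class \(V_\gamma\), and the omitted entry is what allows every pair to be used.

**Lemma 7** In the yes case, \(\mathrm{Opt}(I)\le2\).

**Proof:** An *address* of level \(b\) consists of a serial number, a full tag for each announced test, an equation for each open or closed test, and an element of \(\Lambda\) for each closed test. By (2) there are \(n_b\) addresses. Each address of level \(b+1\) extends one of level \(b\), and all addresses of level \(b\) have equally many extensions. So we can partition \([0,1)\) among the addresses of each level into intervals of length \(1/n_b\), with extensions nested.

We place an item on the interval of each address. It has the serial number and tags of the address, with entry \(b\) omitted for open tests. For a test with equation \(e\), let \(\gamma\) be the sum of the entries of its full tag, and let \(v\) be the pair of \(e\) in \(V_\gamma\). The item has pair \(v\) if the test is open, and outcome \((\lambda,\pi_\lambda(v))\) if it is closed. Items on nested intervals are compatible, so after deleting repeated copies we have a valid partial packing.

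For an open test, any pair and any \(K-1\) tag entries can arise, because the omitted entry can be chosen to select the class of that pair. For a closed test and any tag, at least a \(1-2\delta\) fraction of the outcomes arise, by Lemma 4(a). So at most a \(4K\delta\) fraction of each level is missing. The missing items have total height at most \(4K^2\delta=1\), and we stack them on top. ∎

Now consider the no case and fix any packing. Let \(T_b\) be the set of positions where an item of level \(b\) is present, so that \(|T_b|=1\). Let \(T_b^*\subseteq T_b\) be the set of positions where an earlier level of the same stage is also present. Put
\[
\Gamma=2hR\,(2/\rho)^h .
\]
The next lemma is the main step.

**Lemma 8** In the no case, every level \(c\) satisfies \(\sum_b|T_b^*\cap T_c|^2\le\Gamma\), where \(b\) ranges over the levels in stages before that of \(c\).

**Proof:** Call a level *early* if its stage precedes that of \(c\). A node is early if all its leaves are, and an item is early if its level is. We consider only the tests whose spans start at an early level.

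*Records.* To each \(z\in T_c\) we attach a record. It contains a serial number, and a full tag and a pair \(v\) for each test. For each test closed at \(c\), it also contains an outcome of the form \((\lambda,\pi_\lambda(v))\). We claim that the record can be chosen to agree with the level \(c\) item at \(z\) and with all early items at \(z\).

Start with the data of the level \(c\) item. By conditions 1–3, the early items agree with it. Two kinds of data remain to be chosen.

- A test closed at \(c\) needs a pair. By condition 2, all early items at \(z\) that have a pair for this test have the same one, and it hashes to the outcome. If there is no such item, choose any pair that hashes to the outcome.
- A test open at \(c\) needs tag entry \(c\). By (∗), the test is open at every early level where it is announced. So by condition 2 the early items at \(z\) that have this entry agree on it. If there is none, choose it arbitrarily.

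We make these choices depend only on the set of items present, so the record is piecewise constant.

*Views.* A *view* \(P\) selects the serial number and some of the tags, pairs and outcomes of the record. Write \(P(z)\) for the selected data. Define
\[
n(P)=M\,(q^K)^{\#\text{tags}}\,|E|^{\#\text{pairs}}\,|U|^{\#\text{outcomes}},\qquad
\Phi(P)=n(P)\sum_y\big|\{z\in T_c:P(z)=y\}\big|^2 .
\]
Adding a tag or an outcome to a view does not decrease \(\Phi\). This is Cauchy–Schwarz, since the new factor in \(n(P)\) is the number of possible values of the new data.

Next, let \(a\) be a test closed at \(c\), and let \(P\) contain neither its pair \(v_a\) nor its outcome \(u_a\). For each value \(y\) of \(P\), apply Lemma 5 with \(\nu(v,\lambda)\) equal to the measure of the positions with \(P(z)=y\), pair \(v\) and outcome \((\lambda,\pi_\lambda(v))\). Summing over \(y\) gives
\[
\Phi(P+u_a)\ge\Big(1-\frac1{3R}\Big)\Phi(P+v_a)+\rho\,\Phi(P). \tag{3}
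\]

For an early node \(a\), let \(P_a\) be the view with

- the tags of all tests announced at the last leaf below \(a\);
- the pairs of the non-root nodes on the path to \(a\), including \(a\), and of their left siblings;
- the outcomes of the proper descendants of \(a\), and of the tests closed at the first leaf below \(a\).

We bound \(\Phi(P_a)\) from below at the leaves, carry the bound up the tree, and then bound it from above.

*Leaves.* For an early level \(b\), the view \(P_b\) consists of the data of a level \(b\) item together with the omitted entries of index \(b\). In particular \(n(P_b)=n_b\). Any item of an earlier level in the same stage contains all the omitted entries.

Fix an item of level \(b\), with interval \(J\). An item of an earlier level is at least as tall, so if it meets \(J\), it does so in an initial or a final segment. Among the earlier items of the same stage, take one with the longest initial segment and one with the longest final segment. These cover \(J\cap T_b^*\). Hence \(P_b\) takes at most two values on \(J\cap T_b^*\cap T_c\), and at most \(2n_b\) values on \(T_b^*\cap T_c\). By Cauchy–Schwarz,
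\[
\Phi(P_b)\ge\tfrac12|T_b^*\cap T_c|^2. \tag{4}
\]

*Internal nodes.* Let \(a\) be an early node with children \(a_1,\dots,a_R\). Their tests are closed at \(c\). Let \(Q_i\) be obtained from \(P_{a_R}\) by replacing the pairs of \(a_{i+1},\dots,a_R\) with their outcomes. Then \(Q_R=P_{a_R}\) and \(Q_0=P_a\).

Let \(Q_i^-\) be \(Q_i\) without the pair of \(a_i\). By (3),
\[
\Phi(Q_{i-1})\ge\Big(1-\frac1{3R}\Big)\Phi(Q_i)+\rho\,\Phi(Q_i^-).
\]
For \(i\ge2\), the view \(Q_i^-\) has the same pairs as \(P_{a_{i-1}}\) and contains all its tags and outcomes. So \(\Phi(Q_i^-)\ge\Phi(P_{a_{i-1}})\). Since \((1-\frac1{3R})^R\ge\frac12\) and \(\rho\le1\), we get
\[
\Phi(P_a)\ge\frac\rho2\sum_{i=1}^R\Phi(P_{a_i}). \tag{5}
\]

*Upper bound.* Consider the left siblings of the ancestors of \(c\) of depth at most \(h/2\). There are at most \(hR\) of these nodes, and their leaves partition the early levels. Let \(a\) be one of them.

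The last leaf below \(a\) ends a stage, so every test announced there has already started. Thus each test with a tag in \(P_a\) also has its pair or its outcome in \(P_a\). Those with an outcome are closed at \(c\). Those with a pair are open at \(c\), because the parent of \(a\) is an ancestor of \(c\).

A value of \(P_a\) therefore fixes the following data of the level \(c\) item:

- one of \(M\) serial numbers;
- one of \(q^K|U|\) possibilities for each test with an outcome;
- one of \(q^{K-1}|V|=q^K|E|\) possibilities for each test with a pair.

The level \(c\) items with these data have total height \(1/n(P_a)\). So each value of \(P_a\) is taken on a set of measure at most \(1/n(P_a)\), and \(\Phi(P_a)\le|T_c|=1\).

By (4) and (5), the leaves below \(a\) contribute at most \(2(2/\rho)^h\) to the sum in the lemma. Summing over \(a\) completes the proof. ∎

**Lemma 9** In the no case, \(\mathrm{Opt}(I)\ge\sqrt K/(4+2\sqrt\Gamma)\).

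**Proof:** Let \(H\) be the height of the packing and \(\omega(z)\) the number of levels present at \(z\). Since \(\int\omega=K\), we have \(\int\omega^2\ge K^2/H\).

On the other hand, \(\omega(z)^2\) is at most twice the number of choices of present levels \(b\le c\). Fix \(c\). At most \(\sqrt K\) of these levels \(b\) lie in the stage of \(c\), and at most \(\sqrt K\) are the first present level of their stage. All the others lie in earlier stages and have \(z\in T_b^*\). By Lemma 8 and Cauchy–Schwarz,
\[
\frac{K^2}H\le2\sum_c\Big(2\sqrt K+\sqrt{K\Gamma}\Big)=K^{3/2}\big(4+2\sqrt\Gamma\big).\qquad∎
\]

**Theorem 10** There is an absolute constant \(c_0\) such that, for every sufficiently large fixed \(d\), no polynomial time algorithm for \(d\)-dimensional vector strip packing has asymptotic ratio less than
\[
\sqrt d\cdot\exp\big(-c_0\sqrt{\ln d\,\ln\ln d}\big)
\]
unless P=NP.

**Proof:** By Lemmas 2 and 6, the dimension of \(I\) is at most \(c_1h^2R^{h+2}\) for an absolute constant \(c_1\). Let \(h\) be the least even integer above \(\sqrt{\ln d/\ln\ln d}\), and let \(R=\lfloor(d/(c_1h^2))^{1/(h+2)}\rfloor\). Pad the vectors with zeros to dimension \(d\).

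Write \(\ell=\sqrt{\ln d\,\ln\ln d}\). Then \(\ln R=\Theta(\ell)\) and
\[
K\ge\frac d{c_1h^22^{h+2}R^2}=d\,e^{-O(\ell)},\qquad \Gamma=2hR\cdot O(\log^2R)^h=e^{O(\ell)}.
\]
So \(\Delta=\sqrt K/(8+4\sqrt\Gamma)\) is at least \(\sqrt d\,e^{-O(\ell)}\).

Suppose that \(A\) has asymptotic ratio less than \(\Delta\). Then there is a constant \(M\) such that its ratio is less than \(\Delta\) whenever the optimum is at least \(M\). Construct \(I\) with this \(M\) and multiply all heights by \(M\). By (2) the heights are at most 1, and the optimum is at least \(M\).

In the yes case \(A\) returns height less than \(2M\Delta\), by Lemma 7. In the no case every packing has height at least \(2M\Delta\), by Lemma 9. So \(A\) distinguishes the two cases of Lemma 1. ∎

## 5 An Algorithm with the Same Exponent

We now show that the exponent in Theorem 10 is best possible. Round all heights up to powers of two. Call a packing *aligned* if every item starts at a multiple of its height.

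If we stretch an optimum packing by a factor of 4, the interval of each item contains an aligned interval of its rounded height. So the rounded instance has an aligned packing of height \(T\le4\,\mathrm{Opt}(I)\). Order the items by non-increasing height. An item is *small* if all its demands are at most \(1/3\), and *large* otherwise. We pack the two kinds separately.

**Lemma 11** The small items can be packed in height \(O(\sqrt d)\,T\) in expected polynomial time.

**Proof:** Let \(L\le T\) be the maximum of the largest height and the coordinates of \(\sum_ip_ir_i\), taken over the small items. Let \(H\) be the least power of two that is at least \(9\sqrt d\,L\). A position is *blocked* if its current load exceeds \(2/3\) in some coordinate.

Place the items in order, each on a uniformly random unblocked aligned interval of \([0,H)\). The load is constant on such an interval, so the item fits. If more than half of \([0,H)\) becomes blocked, start again.

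Given the past, item \(i\) covers a fixed position with probability at most \(2p_i/H\). Fix a position and a coordinate, and sum the products of the demands over ordered pairs of distinct items present. This sum has expectation at most \((2L/H)^2\), and it exceeds \(2/9\) if the load exceeds \(2/3\). So a position becomes blocked with probability at most \(18dL^2/H^2\le2/9\). By Markov's inequality, an attempt fails with probability at most \(4/9\). ∎

A feasible set contains at most \(K=2d\) large items. Let \(J\) be any set of large items, and let \(W\le KT\) be its total height. In view of Theorem 3 we need a relaxation other than the configuration LP. We use a flow on a tree, rounded in the manner of Garg, Konjevod and Ravi [11].

**The chain LP:** Let \(B\) be the least power of two that is at least \(\sqrt K\). A *profile* for item \(i\) gives a number \(m_\ell\in\{0,\dots,B\}\) for each \(\ell\in\{p_i,p_i/2,\dots,p_i/B\}\). A *chain* is a feasible set of at most \(2\sqrt K\) items of \(J\), listed in order, each with a profile.

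Under extension, the chains form a tree rooted at the empty chain. It has polynomial size for fixed \(d\). Let \(p(S)\) and \(m_\ell(S)\) refer to the last item of chain \(S\).

There is a variable \(x_S\ge0\) for each chain, with \(x_\emptyset=1\). Let \(y_{S,j,g}\) be the sum of \(x_{S'}\) over the chains \(S'\) of length \(g\) that properly extend \(S\) and end in item \(j\). We minimize \(\sum_{|S|=1}p(S)x_S\) subject to the following constraints, for all \(j\in J\) and all nonempty \(S\):
\[
\sum_gy_{\emptyset,j,g}=1, \tag{6}
\]
\[
\sum_{S'\text{ child of }S}p(S')x_{S'}\le p(S)x_S,\qquad
\sum_{\substack{S'\text{ child of }S\\ p(S')=\ell}}x_{S'}=m_\ell(S)x_S\quad\text{for each }\ell\text{ in the profile}, \tag{7}
\]
\[
y_{S,j,|S|+1}\le x_S,\qquad\sum_{g\ge|S|+2}g\,y_{S,j,g}\le x_S. \tag{8}
\]

**Lemma 12** The chain LP has value at most \(2\sqrt{TW}\).

**Proof:** An aligned packing of \(J\) of height at most \(T\) defines a forest. The ancestors of an item are the earlier items whose intervals contain its interval. Divide the depths \(1,2,\dots\) into consecutive bands, where band \(g\) has \(g\) depths. For each \(g\), independently, color the depths of band \(g\) by a uniformly random bijection with \([g]\).

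The items of each color form a forest. An item of color \(t\) in band \(g\) has exactly one ancestor of that color in each of the bands \(t,\dots,g-1\). Its chain consists of these ancestors and itself, with profiles that count the children of each height in the forest of that color. The chain has length at most \(g\le2\sqrt K\).

Let \(x_S\) be the probability that \(S\) is the chain of its last item. Constraints (6), (7) and the first part of (8) hold for every coloring.

For the second part of (8), let the last item of \(S\) be in band \(g_0\), and let \(j\) be in band \(g\). The sum vanishes unless \(g\ge g_0+2\). The occurrence of \(S\) and its color depend only on the bands up to \(g_0+1\). Given these bands, \(j\) has that color with probability \(1/g\), and its chain has length at most \(g\). This proves (8).

Finally, a position with \(\omega(z)\) items meets at most \(2\sqrt{\omega(z)}\) bands, and it contains at most one root of a color forest from each band. So the objective is at most \(\int_0^T2\sqrt{\omega(z)}\,dz\le2\sqrt{TW}\). ∎

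**Lemma 13** For fixed \(d\), in expected polynomial time we can pack a random subset of \(J\) in expected height at most \(3\sqrt{TW}\), so that each item is included with probability at least \(1/8\).

**Proof:** Solve the LP and grow a random tree whose nodes are labeled by chains. Each chain \(S\) of length one becomes a child of the root independently with probability \(x_S\).

At a node labeled \(S\ne\emptyset\), let \(\mu_\ell\) be the sum of \(x_{S'}/x_S\) over the children \(S'\) of \(S\) with \(p(S')=\ell\). For each \(\ell\), make \(\lceil\mu_\ell\rceil\) independent trials. Each trial creates at most one child, which has label \(S'\) with probability \(x_{S'}/(x_S\lceil\mu_\ell\rceil)\). Then the expected number of nodes labeled \(S\) is \(x_S\).

By (7), \(\mu_\ell\) is an integer for \(\ell\ge p(S)/B\). So the children of the node have total height at most \((1+1/B)p(S)\).

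Pack a subtree by stacking the packings of its child subtrees and starting its own item at the bottom of the stack. The items at any position lie on one path, so they are feasible. Each node adds at most \(p(S)/B\) to the total height of the children of the root. The expected height is therefore at most \(2\sqrt{TW}+W/B\le3\sqrt{TW}\). We keep one copy of each item that occurs.

Let \(Z\) count the nodes whose chain ends in \(j\). By (6), \(\mathbb EZ=1\). Any two such nodes come from different trials at their lowest common ancestor, so
\[
\mathbb E[Z(Z-1)]\le\sum_{S:\,x_S>0}\frac1{x_S}\Big(\sum_gy_{S,j,g}\Big)^2 .
\]
The empty chain contributes 1. For any other \(S\), split the inner sum into \(y'=y_{S,j,|S|+1}\) and the remainder \(y''\). By (8), \(y'^2\le x_Sy'\) and
\[
y''^2\le2\sum_{g\ge|S|+2}y_{S,j,g}\sum_{g'\ge g}y_{S,j,g'}\le2x_S\sum_g\frac{y_{S,j,g}}g .
\]
A chain of length \(g\) has one parent and fewer than \(g\) nonempty proper prefixes. So by (6), both \(y'\) and \(\sum_gy_{S,j,g}/g\) sum to at most 1 over all nonempty \(S\). It follows that \(\mathbb E[Z(Z-1)]\le1+2(1+2)=7\), and \(\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/8\). ∎

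**Final Algorithm:** Pack the small items by Lemma 11. Apply Lemma 13 repeatedly to the large items that remain, and stack all the packings.

After \(t\) rounds, the remaining large items have expected total height at most \((7/8)^tKT\). So the large items use expected height at most \(3T\sqrt K\sum_{t\ge0}(7/8)^{t/2}=O(\sqrt d)\,T\). The expected number of rounds is logarithmic in the number of items. We obtain

**Theorem 14** For every fixed \(d\), a randomized algorithm with expected polynomial running time packs any \(d\)-dimensional instance \(I\) in expected height \(O(\sqrt d)\,\mathrm{Opt}(I)\), where the implied constant is absolute.

## 6 Concluding Remarks

By Markov's inequality, the reduction of Section 4 also applies to randomized algorithms unless \(\mathrm{NP}\subseteq\mathrm{BPP}\). Under that assumption, the best randomized ratio for vector strip packing in fixed dimension is \(d^{1/2\pm o(1)}\), compared with \(\Theta(\log d)\) for vector bin packing. We do not know whether the lower order factor in Theorem 10 can be removed.

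Lemma 2 uses exponentially small demands. In Section 4 all comparisons are equalities, so one can instead use two coordinates for each field and each later level. The two items being compared get demands \(\frac12\pm\frac y{2N}\) and \(\frac12\mp\frac{y'}{2N}\), and one more coordinate per level keeps its items apart. This needs dimension \(O(K^2f)\) and gives hardness \(d^{1/4-o(1)}\) with polynomially bounded numbers. We leave open the correct exponent under that restriction.

Our lower bound concerns vectors in large dimension, and it does not determine the ratio for 3D strip packing of boxes. It does show that any extension of Round-and-Approx to that problem must use some property of boxes that fails for vectors.

## References

[1] Y. Azar, R. Das and H. Sun. Multidimensional resource scheduling with small demands. arXiv:2609.39349, 2026.

[2] N. Bansal, A. Caprara and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM J. Comput.* 39, 2009.

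[3] N. Bansal, M. Eliáš and A. Khan. Improved approximation for vector bin packing. *SODA*, 2016.

[4] N. Bansal and A. Khan. Improved approximation algorithm for two-dimensional bin packing. *SODA*, 2014.

[5] N. Bansal and M. Sviridenko. Harmonic algorithm for 3-dimensional strip packing problem. Manuscript. See also the joint version with X. Han, K. Iwama and G. Zhang, *SODA*, 2007.

[6] A. Caprara. Packing 2-dimensional bins in harmony. *FOCS*, 2002.

[7] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Comput.* 33, 2004.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998. (The hash functions of Section 4 follow the idea, used there, of turning inconsistent answers into overlapping sets.)

[9] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica* 1, 1981.

[10] M. R. Garey and R. L. Graham. Bounds for multiprocessor scheduling with resource constraints. *SIAM J. Comput.* 4, 1975.

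[11] N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37, 2000.

[12] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[13] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[14] K. Jansen and L. Prädel. A new asymptotic approximation algorithm for 3-dimensional strip packing. *SOFSEM*, 2014.

[15] C. Kenyon and E. Rémila. A near-optimal solution to a two-dimensional cutting stock problem. *Math. Oper. Res.* 25, 2000.

[16] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. *FOCS*, 2021. arXiv:2101.02854.
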